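# Label Leakage: Limits of C-Mixup for Unrestricted Meta-Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

In meta-regression, C-Mixup interpolates each query with a support example that has a similar label. Yao et al. (2022) showed, for a two-stage estimator and a suitable input distribution, that this beats both uniform pairing (MetaMix) and pairing by feature similarity. We show that the advantage cannot be extended to unrestricted meta-learners, because the choice of partner reveals information about the query's label.

We consider bounded labels, $n$ shots, and learners that nearly minimize the population meta-training loss. The inputs contain irrelevant Gaussian features, possibly with a random scale, whose number tends to infinity. We compute the limiting test risk exactly. MetaMix and feature similarity attain the Bayes risk. C-Mixup misses it at every fixed bandwidth and every Beta parameter, provided that the Bayes risk is positive and the support labels are not all equal. In a monotone single-index example, the other two methods have risk $O(1/n)$, while narrow-bandwidth C-Mixup has about twice the risk of ignoring the query. Finally, for a suitable law of the scale, any rule based on labels and relevant features whose mean squared label gap is below the Bayes risk by $\varepsilon$ incurs excess risk $\Omega(\varepsilon/\log n)$. The logarithm is sharp in this setting.

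## 1 Introduction

Mixup [1] trains a model on convex combinations of examples. In regression, the combined label can be far from the true label of the combined input. C-Mixup [2] addresses this by preferring pairs with close labels. One of its three applications is task generalization, where it modifies MetaMix [3]: each query is mixed with a support example selected by a Gaussian kernel on the labels.

Theorem 2 of Yao et al. [2] supports this application. It exhibits an input distribution on which C-Mixup has smaller error than MetaMix and than pairing by feature similarity. The estimator in that theorem fits a shared index by pooled least squares and then smooths along it. The meta-training algorithm [2, Algorithm 2] has a different structure. It gives the learner the *unmixed, labeled support set* and scores its prediction on the mixed query. How far does the advantage extend to this objective?

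The difficulty is that the partner was chosen by looking at the answer. A learner that recognizes the partner inside the mixed input can read an approximation of the answer from the support set. At test time there is no partner, but the learner still looks for one and follows whatever accidental evidence it finds. A Beta-distributed mixing ratio is sometimes arbitrarily small, so one might expect training to cover the unmixed case. We show that this protects MetaMix and does not protect C-Mixup.

Our main results concern unrestricted learners that nearly minimize the population objective. Labels are bounded, and the number of irrelevant Gaussian or randomly scaled Gaussian features tends to infinity with all other parameters fixed. *First*, we derive the exact limiting risk. When the Bayes risk is positive and the support labels are not all equal, the ordering in [2, Theorem 2] is reversed at every bandwidth. *Second*, we construct a monotone single-index problem on which narrow-bandwidth C-Mixup essentially returns one fixed support label, whatever the query. *Third*, we prove a lower bound for all rules that pair by labels and relevant features, with sharp dependence on the number of shots. Redesigning the kernel therefore cannot remove the problem while keeping the label gap below the Bayes risk.

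## 2 Preliminaries

**Episodes.** An episode consists of a support set $S=((x_j,y_j))_{j=1}^n$, with $n\ge2$, and a query $(x_0,y_0)$. Labels lie in $[0,1]$. Each input is $x_i=(u_i,a_i)$, with relevant features $u_i\in\mathbb R^k$ and irrelevant features $a_i$.

Let $T=((u_j,y_j))_{j=1}^n$. We call $(T,u_0,y_0)$ the *signal*. Its law includes the random choice of task. It is arbitrary, except that $u_0$ must have a Lebesgue density given $T$. The $a_i$ are i.i.d., independent of the signal, and follow one of two designs:

- *Gaussian design:* $a_i=b_i\sim N(0,I_d)$. Here we set $s_i=1$.
- *Scaled design:* $a_i=s_i(1,b_i)\in\mathbb R^{d+1}$, where $b_i\sim N(0,I_d)$, the scale $s_i>0$ is independent of $b_i$, and $\log s_i$ has a bounded continuous density $\rho$.

Unless stated otherwise, only $d$ varies in our limits.

**Learners.** A learner is a measurable function $f(S,x)\in[0,1]$. For example, MAML [4] with clipped outputs adapts on $S$ and predicts at $x$. The test risk is
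$$R(f)=\mathbb E(f(S,x_0)-y_0)^2=R^*+\mathbb E(f(S,x_0)-m)^2, \tag{1}$$
where $m=\mathbb E[y_0\mid T,u_0]$ and $R^*=\mathbb E(y_0-m)^2$ is the Bayes risk.

**MetaMix and C-Mixup.** A *pairing rule* draws $J\in\{1,\dots,n\}$ with probabilities $\pi_j(T,u_0,y_0)$. MetaMix uses $\pi_j=1/n$. C-Mixup with bandwidth $h$ uses
$$\pi_j\propto\exp\big(-(y_0-y_j)^2/2h^2\big).$$
*Feature similarity* uses $\pi_j\propto\exp(-\|x_0-x_j\|^2/2h^2)$. It also reads the irrelevant features, so we treat it separately from pairing rules.

With an independent $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$, $\alpha>0$, the meta-training loss is
$$L(f)=\mathbb E(f(S,\tilde x)-\tilde y)^2,\qquad (\tilde x,\tilde y)=\lambda(x_J,y_J)+(1-\lambda)(x_0,y_0).$$
We call a sequence $f_d$ *trained* if $L(f_d)\le\inf_fL(f)+o(d^{-\alpha/2})$, where the infimum is over all learners. If $f_d$ is random, $L$ and $R$ also average over its training data. Exact minimizers are trained. So is any universally consistent regression method [5], given enough independent episodes for each $d$.

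**A single-index example.** Each task is a $C^1$ bijection $g:[0,1]\to[0,1]$ with $0<c_0\le g'\le c_1$, drawn from an arbitrary distribution. Given $g$, the examples are i.i.d. with
$$y_i=g(z_i),\qquad u_i=z_i+\sigma\zeta_i,\qquad z_i\sim\mathrm{Unif}[0,1]. \tag{2}$$
Here $0<\sigma\le1$, and the independent error $\zeta_i$ has density $\psi(t)=2/(\pi(1+t^2)^2)$, with mean zero and variance one. As in [2, Section 4.2], the tasks share a sparse index, have their own monotone links, and are observed with measurement error. The links may be strictly convex.

Let $V=\mathbb E\operatorname{Var}(y_0\mid g)\ge c_0^2/12$. Ignoring the query and returning the mean support label has risk $(1+1/n)V$.

## 3 Label Leakage in C-Mixup

For a pairing rule, define
$$p_j=\mathbb P(J=j\mid T,u_0),\qquad m_j=\mathbb E[y_0\mid T,u_0,J=j],\qquad\delta_j=m_j-m,$$
with $m_j=m$ when $p_j=0$. The *leak* and the *mean squared label gap* of the rule are
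$$\ell=\mathbb E\sum_jp_j\delta_j^2,\qquad\Delta^2=\mathbb E(y_J-y_0)^2.$$
The leak is the reduction in Bayes risk obtained by being told $J$, since $R^*=\ell+\mathbb E(y_0-m_J)^2$. Because $y_J$ is a function of $(T,J)$, it predicts $y_0$ no better than $m_J$. Hence
$$\ell\ge R^*-\Delta^2. \tag{3}$$
A rule that finds labels closer than the best prediction must therefore leak.

A simple learner can exploit this. Let $f_{\rm NN}$ return the label of the nearest support input in Euclidean distance.

**Proposition 1.** *Consider model (2) with the Gaussian design. For every pairing rule, as $d\to\infty$,*
$$L(f_{\rm NN})\to\mathbb E[(1-\lambda)^2]\,\Delta^2,\qquad R(f_{\rm NN})\to2V.$$
*For MetaMix, $\Delta^2=2V$. For C-Mixup, $\Delta^2\le2c_1^2/n+2h^2\log n$, whereas every learner that reads only the labels and relevant features has loss at least a constant $c(\alpha,\sigma,c_0)>0$.*

The proof is in Appendix A.1. For large $n$ and small $h$, the C-Mixup objective thus prefers a useless learner, by a fixed margin, to every learner that has found the true index and discarded the other features.

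## 4 Theoretical Analysis

Proposition 1 leaves open whether the optimal learner could use the leak during training and still predict correctly at test time. We now determine what it does.

### 4.1 Reversal of the Task Generalization Ordering

Let $G_0,\dots,G_n$ be independent standard normals, independent of the signal and the scales. Define
$$F(H)=\int_0^\infty t^{\alpha-1}e^{tH-3t^2/2}\,dt,\qquad W_j=s_j^{-\alpha}F(G_j+\sqrt2G_0),\qquad D_j=\frac{p_jW_j}{\sum_ip_iW_i}.$$

**Theorem 1.** *Fix a signal law, a pairing rule, $\alpha>0$ and either design. For any trained sequence, $f_d(S,x_0)$ converges in law, jointly with the signal and the scales, to $f_\infty=\sum_jD_jm_j$. Moreover,*
$$R(f_d)\to R_\infty:=R^*+\mathbb E\Big(\sum_jD_j\delta_j\Big)^2. \tag{4}$$
*For feature similarity with any bandwidths $h_d>0$, every trained sequence has limiting risk $R_\infty=R^*$.*

The proof is in Appendix A.2. On an unmixed query, the learner infers that $\lambda$ is at most of order $d^{-1/2}$, which removes the error caused by interpolation. At this same scale, however, chance correlations in $d$ coordinates supply evidence of constant strength about $J$. The weights $W_j$ record this evidence. They disturb the identity $\sum_jp_jm_j=m$ that would otherwise make the leak harmless.

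**Theorem 2.** *In the setting of Theorem 1, $R_\infty=R^*$ if and only if $\ell=0$. Suppose that $R^*>0$ and that, almost surely, the support labels are not all equal. Then for every $\alpha>0$ and every fixed C-Mixup bandwidth $0<h<\infty$,*
$$R_\infty(\text{C-Mixup})>R_\infty(\text{MetaMix})=R_\infty(\text{feature similarity})=R^*.$$

The proof is in Appendix A.3. The theorem also identifies a safe modification. Replacing $y_0$ in the kernel by a prediction computed from $(T,u_0)$ gives $\ell=0$.

### 4.2 Collapse in a Single-Index Model

The scaled design makes the gap large. Let $I=\arg\min_{1\le j\le n}s_j$ be the support example with the faintest irrelevant features. This index is independent of the query and of all labels.

**Theorem 3.** *Consider model (2). For every $\alpha>0$ there is a $K>0$ such that the scaled design with $\log s_i\sim N(0,K^2)$ has the following property. For every fixed $h\in(0,1]$ and every sequence trained with C-Mixup,*
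$$\lim_{d\to\infty}\mathbb E(f_d(S,x_0)-y_I)^2\le\epsilon^2:=C\Big(\frac1n+h^2\log\frac n{\sigma h}\Big),$$
*and therefore $|R_\infty(\text{C-Mixup})-2V|\le2\epsilon$. MetaMix and feature similarity have limiting risk $R^*\le C(1/n+\sigma^2)$. The constant $C$ depends only on $c_1$.*

The proof is in Appendix A.4. Take $\sigma=n^{-1/2}$ and $h=o(1/\sqrt{\log n})$, and let $n$ grow after $d$. The two label-blind methods have risk $O(1/n)$. The risk of C-Mixup tends to $2V$, twice that of the support mean.

The learner sees no trace of a partner in the test query. It concludes that the partner is the example that would leave the least trace, and hence that the answer is near $y_I$.

A large number of shots is not needed. Take $n=15$ and $\alpha=1/2$, the values used in the meta-learning experiments of [2], and let $g$ be the identity. For large $K$ and small $h$, the limiting risk already exceeds $1.6V$ (Appendix A.4).

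### 4.3 A Lower Bound for All Pairing Rules

One could try another kernel, add some uniformly chosen partners, or combine labels with relevant features. A single design gives a lower bound for all of these changes.

**Theorem 4.** *For every $\alpha>0$ and $n\ge2$ there is a scaled design such that, for every signal law and every pairing rule,*
$$R_\infty-R^*\ \ge\ \frac{c_\alpha\,\ell}{\log n}\ \ge\ \frac{c_\alpha\,(R^*-\Delta^2)}{\log n},$$
*where $c_\alpha>0$ depends only on $\alpha$.*

*Conversely, for every $n\ge24$ there are a signal law and a pairing rule with $R^*-\Delta^2\ge1/16$ for which*
$$R_\infty-R^*\le\frac3{2\log(n/4)}$$
*for every $\alpha>0$ and every Gaussian or scaled design.*

The proof is in Appendix A.5. The Bayes risk is thus a barrier for label matching in this setting: a rule that brings $\Delta^2$ below $R^*$ cannot attain $R^*$ at test time.

## 5 Related Work

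**Mixup and its minimizers.** Guo et al. [6] identified manifold intrusion, in which mixed examples conflict with real ones. Chidambaram et al. [7] computed the mixup-optimal classifier over a rich function class and constructed failures from collinear data. We follow their approach of studying the unrestricted minimizer. The failure here has another source: the interpolation error vanishes, and uniform pairing is Bayes optimal on the same data.

**Selective pairing.** The closest result is [2, Theorem 2]. Our theorems do not contradict it, since it concerns a different estimator and asserts the existence of a favorable distribution. Teney et al. [8] showed that selective mixup implicitly resamples the training data. Schneider et al. [9] noted that label-based pairing relies on monotone targets. Theorem 3 has monotone targets, and its mechanism requires the partner to be visible to the learner.

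**Task generalization and leakage.** MetaMix [3] was designed in part to counter memorization [10], where a learner ignores its support set. Its analysis treats a linear head and label-independent pairs. The universality of deep gradient-based meta-learners [11] motivates our unrestricted class. Vettoruzzo et al. [12] deliberately mix support images into queries to create unsupervised tasks. Malu et al. [13] study how similarity between context and target during fine-tuning encourages copying. Upendra et al. [14] study target leakage through support-set features. In our setting the support set is clean, and the leak comes from the selection of $J$. The condition $\ell=0$ is a conditional-mean analogue of ignorability in the sense of Rubin [15].

## 6 Conclusion

Choosing a support partner by the query's label leaks information about that label. For unrestricted learners trained to near optimality with many irrelevant Gaussian or scaled Gaussian features, we computed the resulting test risk. The advantage of C-Mixup is reversed under the nondegeneracy conditions of Theorem 2, and every pairing rule with $\Delta^2<R^*$ has positive excess risk.

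These results concern input-space mixing and the population meta-objective. They do not describe a particular network trained for finite time, and they do not dispute the empirical gains in [2]. Determining which architectures exploit the leak during training remains open.

## Appendix A: Detailed Proofs

We use three lemmas, proved in Appendix A.6. Let $\nu$ be the density of $a_i$, and let $d'\in\{d,d+1\}$ be its dimension. For $0<\lambda<1$, define
$$\Lambda_j(\lambda)=\frac{(1-\lambda)^{-d'}\,\nu\big((a_0-\lambda a_j)/(1-\lambda)\big)}{\nu(a_0)},\qquad\mu_j^d(d\lambda)=d^{\alpha/2}\lambda^{\alpha-1}(1-\lambda)^{\alpha-1}\Lambda_j(\lambda)\,d\lambda.$$
The random measures $\mu_j^d$ on $(0,1)$ are independent of the signal. Write $M_j^d$ for their total masses, and put $r_j=s_j/s_0$ and $H_j=G_j+\sqrt2G_0$.

**Lemma 1.** *Jointly in $j$ and with the scales, $M_j^d$ converges in law to $s_0^\alpha W_j$. For $c>0$, the mass $\mu_j^d((0,c/\sqrt d])$ converges in law to an almost surely positive variable. For $\varepsilon>0$, $\mu_j^d((\varepsilon,1))\to0$ in probability.*

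**Lemma 2.** *Let $j^*$ minimize $\|a_0-a_j\|$ over $1\le j\le n$. For every $\varepsilon>0$ there is a $c>0$ such that, for all large $d$, the following holds with probability at least $1-\varepsilon$. For all $0\le\lambda\le c/\sqrt d$, the support input nearest to $(x_0-\lambda x_{j^*})/(1-\lambda)$ is $x_{j^*}$.*

**Lemma 3.** *Let $0<\tau<1$, and let $Z_1,\dots,Z_n$ be independent positive stable variables with $\mathbb Ee^{-tZ_j}=e^{-t^\tau}$. For real $\delta_j$ and weights $w_j\ge0$, not all zero,*
$$\mathbb E\left(\frac{\sum_jw_jZ_j\delta_j}{\sum_jw_jZ_j}\right)^2\ge(1-\tau)\frac{\sum_jw_j^\tau\delta_j^2}{\sum_jw_j^\tau}.$$

Lemma 3 is a standard moment calculation for normalized stable weights (see [17]).

### A.1 Proof of Proposition 1

**Step 1: the nearest-neighbor learner.** Condition on the signal, $J$ and $\lambda$. The law of large numbers gives
$$\|\tilde x-x_J\|^2/d\to2(1-\lambda)^2,\qquad\|\tilde x-x_i\|^2/d\to2(1-\lambda)^2+2\lambda\quad(i\ne J).$$
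So $f_{\rm NN}(S,\tilde x)=y_J$ with probability tending to one. Since $y_J-\tilde y=(1-\lambda)(y_J-y_0)$, the limit of $L$ follows.

At test time, Lemma 2 with $\lambda=0$ shows that the output is $y_{j^*}$ with probability tending to one. Any support index independent of the signal has mean squared label gap $2V$. This gives both the limit of $R$ and the value of $\Delta^2$ for MetaMix.

**Step 2: the label gap.** Let $\gamma=\max_{y\in[0,1]}\min_{j\ge1}|y-y_j|$. Each of the $n+1$ spacings of $z_1,\dots,z_n$ has second moment $2/((n+1)(n+2))$. The largest therefore has second moment at most $2/n$, so $\mathbb E\gamma^2\le2c_1^2/n$.

Write $\pi_j(y)$ for the C-Mixup probabilities when $y_0=y$. Their normalizing sum is at least $e^{-\gamma^2/2h^2}$, so
$$(y-y_j)^2\le\gamma^2+2h^2\log(1/\pi_j(y)). \tag{5}$$
Average over $j\sim\pi(y_0)$. The entropy is at most $\log n$, which proves the bound on $\Delta^2$.

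**Step 3: learners of the form $f(T,u)$.** Fix $\lambda\le1/2$ and condition on $(g,T,z_0,J)$. Since C-Mixup reads only labels, $\zeta_0$ still has density $\psi$. The relevant part of the mixed query is
$$\tilde u=z_0+\sigma\big((1-\lambda)\zeta_0+w\big),\qquad w=\lambda(u_J-z_0)/\sigma.$$
Because $\psi'$ and $t\psi'(t)$ are integrable, the total variation distance between the laws of $\zeta_0$ and $(1-\lambda)\zeta_0+w$ is at most $C(\lambda+|w|)$. Also $\mathbb E|u_J-z_0|\le1+\sigma\le2$, since $J$ is independent of the measurement errors.

Using $|\tilde y-y_0|\le\lambda$, we obtain, for an absolute constant $C'$,
$$\mathbb E[(f(T,\tilde u)-\tilde y)^2\mid\lambda]\ge\mathbb E(f(T,u_0)-y_0)^2-C'\lambda/\sigma\ge R^*-C'\lambda/\sigma.$$
Revealing $g$ shows that $R^*\ge v_0:=c_0^2\,\mathbb E\operatorname{Var}(z_0\mid u_0)>0$. Hence
$$L(f)\ge\frac{v_0}2\,\mathbb P\Big(\lambda\le\min\Big\{\frac12,\frac{\sigma v_0}{2C'}\Big\}\Big),$$
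which depends only on $\alpha$, $\sigma$ and $c_0$. ∎

### A.2 Proof of Theorem 1

Let $q$ be the density of $u_0$ given $T$. We regard $q,p_j,m_j,m$ as functions of $u$ and suppress $T$. For a function $\varphi$ on $\mathbb R^k$, put
$$\varphi^{\lambda,j}(u)=(1-\lambda)^{-k}\varphi\big((u-\lambda u_j)/(1-\lambda)\big).$$
In the integrals below, all these functions are evaluated at $u_0$. Note that $q(u_0)>0$ almost surely.

**Step 1: continuity in the relevant features.** If $0\le\varphi\le q$, where $\varphi$ may depend on $T$, then
$$\int\frac{|\varphi^{\lambda,j}-\varphi|+\lambda q^{\lambda,j}}q\,d\mu_j^d\to0\quad\text{in probability}. \tag{6}$$
To see this, condition on the irrelevant features. The conditional expectation is at most $\int\omega\,d\mu_j^d$, where $\omega(\lambda)=\mathbb E\|\varphi^{\lambda,j}-\varphi\|_{L^1}+\lambda\le3$.

Translations and dilations are continuous in $L^1$, so dominated convergence gives $\omega(\lambda)\to0$ as $\lambda\to0$. By Lemma 1, $\int\omega\,d\mu_j^d\to0$ in probability. The conditional Markov inequality proves (6).

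**Step 2: the exact minimizer.** The loss is minimized by $f^\circ(S,x)=\mathbb E[\tilde y\mid S,\tilde x=x]$. Define
$$A_d=\sum_j\int\frac{(qp_j)^{\lambda,j}}q\,d\mu_j^d,\qquad B_d=\sum_j\int\frac{\lambda y_j(qp_j)^{\lambda,j}+(1-\lambda)(qp_jm_j)^{\lambda,j}}q\,d\mu_j^d.$$
Let $\kappa=\Gamma(2\alpha)/\Gamma(\alpha)^2$. Change variables from the original query to the mixed query, for each $j$ and $\lambda$. Given $S$, the ratio of the mixed-query density to the test-query density at $x_0$ is then $\kappa d^{-\alpha/2}A_d$. Likewise, $f^\circ(S,x_0)=B_d/A_d$ wherever $A_d>0$.

By (6),
$$A_d=\sum_jp_jM_j^d+o_P(1),\qquad B_d=\sum_jp_jm_jM_j^d+o_P(1).$$
Since $\sum_jp_j=1$ and $W_j>0$, Lemma 1 gives $1/A_d=O_P(1)$. It also gives the asserted joint convergence of $f^\circ(S,x_0)$ to $\sum_jD_jm_j$.

**Step 3: trained sequences.** By orthogonality and the density ratio above,
$$L(f_d)-L(f^\circ)=\mathbb E\big[(f_d-f^\circ)^2(S,\tilde x)\big]\ge\kappa d^{-\alpha/2}\,\mathbb E\big[A_d\,(f_d-f^\circ)^2(S,x_0)\big].$$
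The left side is $o(d^{-\alpha/2})$ and $1/A_d=O_P(1)$. Hence $(f_d-f^\circ)(S,x_0)\to0$ in probability. Boundedness and (1) yield (4).

**Step 4: feature similarity.** Now $J$ is independent of $y_0$ given $(S,x_0)$. Let $\pi_j^\lambda$ be the probability of selecting $j$ for the query $(x_0-\lambda x_j)/(1-\lambda)$. The same change of variables gives the density ratio and the minimizer, with
$$A_d=\sum_j\int\pi_j^\lambda\frac{q^{\lambda,j}}q\,d\mu_j^d,\qquad B_d=\sum_j\int\pi_j^\lambda\,\frac{\lambda y_jq^{\lambda,j}+(1-\lambda)(qm)^{\lambda,j}}q\,d\mu_j^d.$$
Since $\pi_j^\lambda\le1$, (6) implies
$$|B_d-mA_d|\le\sum_j\int\frac{\lambda q^{\lambda,j}+|(qm)^{\lambda,j}-qm|+|q^{\lambda,j}-q|}q\,d\mu_j^d=o_P(1).$$
At any bandwidth, the nearest input is selected with probability at least $1/n$. On the event in Lemma 2, (6) therefore gives
$$A_d\ge\frac1n\min_j\mu_j^d((0,c/\sqrt d])-o_P(1).$$
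By Lemma 1, and since $\varepsilon$ in Lemma 2 is arbitrary, $1/A_d=O_P(1)$. Thus $f^\circ(S,x_0)\to m$ in probability, and Step 3 applies unchanged. ∎

### A.3 Proof of Theorem 2

If $\ell=0$, every $p_j\delta_j$ vanishes almost surely, and (4) gives $R_\infty=R^*$. This includes MetaMix.

If $\ell>0$, then for some $j$ we have $p_j\delta_j\ne0$ with positive probability. On that event, condition on everything except $G_j$. Since $F$ is strictly increasing, $\sum_ip_i\delta_iW_i$ vanishes for at most one value of $G_j$. Hence $R_\infty>R^*$.

For C-Mixup, let $y_j$ be a largest support label. Then
$$\frac1{\pi_j(y)}=\sum_i\exp\frac{(y_i-y_j)(2y-y_i-y_j)}{2h^2}$$
is strictly decreasing in $y$, because the support labels are not all equal. Consequently,
$$p_j\delta_j=\operatorname{Cov}\big(y_0,\pi_j(y_0)\mid T,u_0\big)>0$$
whenever the conditional law of $y_0$ is nondegenerate. This has positive probability because $R^*>0$. Thus $\ell>0$. ∎

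### A.4 Proof of Theorem 3

**Step 1: knowing the partner locates the label.** The function $\sqrt{1+t^2}$ is $1$-Lipschitz and at least one. Hence $\psi(t)/\psi(t')\ge(1+|t-t'|)^{-4}$. The density of $z_0$ given $u_0$ is therefore at least $(1+1/\sigma)^{-4}$ on $[0,1]$. Since $(z_0,u_0)$ is independent of $(g,T)$, the density of $y_0$ given $(T,u_0)$ is at least
$$\eta=(1+1/\sigma)^{-4}/c_1\quad\text{on }[0,1].$$
When $|y-y_j|\le h$, we have $\pi_j(y)\ge e^{-1/2}/n$. These $y$ fill a subinterval of $[0,1]$ of length at least $h$, so $p_j\ge\eta h/(2n)$.

Bayes' rule gives $\mathbb E[1/\pi_j(y_0)\mid T,u_0,J=j]=1/p_j$. Take the same conditional expectation in (5) and apply Jensen's inequality to both sides:
$$(m_j-y_j)^2\le\gamma^2+2h^2\log\frac1{p_j}\le\gamma^2+2h^2\log\frac{2n}{\eta h}. \tag{7}$$

**Step 2: one partner dominates, uniformly in $h$.** Let $\mathcal V_j\subset[0,1]$ be the set of points whose nearest support label is $y_j$. On $\mathcal V_j$ we have $\pi_j\ge1/n$. So for every $h$,
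$$p_j\ge\underline p:=\eta\min_i|\mathcal V_i|/n>0\quad\text{almost surely}.$$
Write $s_j=e^{KN_j}$ with independent standard normals $N_j$. Then
$$1-D_I\le\min\Big\{1,\ \underline p^{-1}\max_{j\ne I}e^{-\alpha K(N_j-N_I)}\frac{F(H_j)}{F(H_I)}\Big\}.$$
The right side does not depend on $h$, and it tends to zero almost surely as $K\to\infty$. By dominated convergence, we can choose $K$ with $\sup_h\mathbb E(1-D_I)\le1/n$.

By convexity, $(f_\infty-y_I)^2\le(m_I-y_I)^2+(1-D_I)$. Combining this with (7), $\mathbb E\gamma^2\le2c_1^2/n$ and Theorem 1 proves the first claim. Since $\mathbb E(y_I-y_0)^2=2V$, we also get
$$|R_\infty-2V|\le2\,\mathbb E|f_\infty-y_I|\le2\epsilon.$$

**Step 3: the Bayes risk.** Let $j$ index the support point nearest to $u_0$ in the $u$ coordinate, and let $i$ index the one nearest to $z_0$ in the $z$ coordinate. Since $|u_0-u_j|\le|u_0-u_i|$,
$$|z_0-z_j|\le|z_0-z_i|+\sigma\big(2|\zeta_0|+|\zeta_i|+|\zeta_j|\big).$$
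The spacing bound gives $\mathbb E(z_0-z_i)^2\le2/n$, and independence gives $\mathbb E\zeta_i^2=1$. On the line, each point is the nearest neighbor of at most two others. Exchangeability of the $n+1$ examples therefore gives $\mathbb E\zeta_j^2\le2$. Predicting $y_j$ shows that
$$R^*\le c_1^2\,\mathbb E(z_0-z_j)^2\le C(1/n+\sigma^2).\qquad∎$$

**The fifteen-shot example.** Let $g$ be the identity, so that $V=1/12$. As $h\to0$, $\pi_j$ tends to the indicator of $\mathcal V_j$ almost everywhere. Thus $m_j$ converges to a point of $\mathcal V_j$. By Step 2, for large $K$ and small $h$, $R_\infty$ is at least $\mathbb E\operatorname{dist}(y_0,\mathcal V_I)^2$ minus an arbitrarily small error.

The $i$-th interior cell boundary $\beta_i$ has mean $(i+\frac12)/(n+1)$. Symmetry and Jensen's inequality give
$$\mathbb E\operatorname{dist}(y_0,\mathcal V_I)^2=\frac2{3n}\sum_{i=1}^{n-1}\mathbb E\beta_i^3\ge\frac2{3n}\sum_{i=1}^{n-1}\Big(\frac{i+1/2}{n+1}\Big)^3.$$
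For $n=15$, the right side is $\frac2{45}\cdot\frac{12628}{4096}>0.137>1.6V$.

### A.5 Proof of Theorem 4

**Step 1: the lower bound.** Set $\tau=1-1/(2+\log n)$ and $s_j=Z_j^{-1/\alpha}$, with $Z_j$ positive $\tau$-stable. The density of $Z_j$ is bounded, continuous and $O(x^{-1-\tau})$ at infinity [16]. Hence $\log s_j$ has a bounded continuous density.

Write $F_j=F(H_j)$, so that $W_j=Z_jF_j$. Condition throughout on $(T,u_0)$. Lemma 3 with $w_j=p_jF_j$ gives
$$\mathbb E\Big(\sum_jD_j\delta_j\Big)^2\ge(1-\tau)\sum_j\delta_j^2\ \mathbb E\frac{(p_jF_j)^\tau}{\sum_i(p_iF_i)^\tau}. \tag{8}$$
On the event $\{|G_0|\le1,\ |G_j|\le1\}$, we have $F(-3)\le F_j\le F(3)$. On the same event, for $i\ne j$,
$$\mathbb E[F_i\mid G_0,G_j]\le\int_0^\infty t^{\alpha-1}e^{\sqrt2t-t^2}\,dt<\infty.$$
Use $\min\{1,x\}\le x^\tau\le1+x$, and apply Jensen's inequality to the denominator conditionally on $(G_0,G_j)$. For a constant $c'_\alpha>0$, this gives
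$$\mathbb E\frac{(p_jF_j)^\tau}{\sum_i(p_iF_i)^\tau}\ge c'_\alpha\frac{p_j^\tau}{\sum_ip_i^\tau}\ge\frac{c'_\alpha}e\,p_j.$$
The last step uses $p_j^\tau\ge p_j$ and $\sum_ip_i^\tau\le n^{1-\tau}\le e$.

Substitute this into (8), average over $(T,u_0)$, and use $1-\tau\ge1/(4\log n)$. This proves the first inequality. The second is (3).

**Step 2: a rule attaining the logarithm.** Let the labels be independent fair bits, and let the $u_i$ be independent standard normals, independent of the labels. Then $R^*=1/4$. Put $N=\lfloor n/4\rfloor$ and $\mathcal H=\sum_{i=1}^N1/i\ge\log(n/4)$. Let $E$ be the event that the support contains at least $N$ copies of each label.

Outside $E$, choose $J$ uniformly. On $E$, choose it uniformly with probability $1/4$. Otherwise, draw $i\le N$ with probability $1/(i\mathcal H)$ and select the $i$-th support example whose label equals $y_0$.

Hoeffding's inequality gives $\mathbb P(E^c)\le2e^{-n/8}$. So for $n\ge24$,
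$$\Delta^2=\tfrac18+\tfrac38\,\mathbb P(E^c)\le\tfrac3{16}.$$

Outside $E$, all $\delta_j$ vanish. On $E$, condition on $(T,u_0)$. Let $W_i^+$ and $W_i^-$ be the weights of the $i$-th support examples labeled one and zero, and put $w_i=3/(8i\mathcal H)$. These examples have $p_j=1/(4n)+w_i$ and $p_j\delta_j=\pm w_i/2$. All others have $p_j=1/(4n)$ and $\delta_j=0$. Therefore
$$\sum_jD_j\delta_j=\frac12\sum_{i=1}^NX_i,\qquad X_i=\frac{w_i(W_i^+-W_i^-)}{\frac1{4n}\sum_jW_j+\sum_lw_l(W_l^++W_l^-)}.$$
The $W_j$ are exchangeable. Swapping $W_i^+$ and $W_i^-$ changes the sign of $X_i$ and fixes every other $X_l$. Hence $\mathbb EX_iX_l=0$ for $i\ne l$.

Let $U=W_1/\sum_jW_j$, which has mean $1/n$. We have
$$|X_i|\le\min\Big\{1,\ 4nw_i\,\frac{\max(W_i^+,W_i^-)}{\sum_jW_j}\Big\},$$
so $\mathbb EX_i^2\le2\,\mathbb E\min\{1,(4nw_iU)^2\}$. For $x\ge0$,
$$\sum_{i\ge1}\min\{1,x^2/i^2\}\le\int_0^\infty\min\{1,x^2/t^2\}\,dt=2x.$$
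Taking $x=3nU/(2\mathcal H)$ gives
$$R_\infty-R^*\le\tfrac14\cdot2\cdot2\,\mathbb Ex=\frac3{2\mathcal H}.\qquad∎$$

### A.6 Proofs of Lemmas

**Proof of Lemma 1.** Define
$$H_j^d=\frac{d-\|b_0\|^2+\langle b_0,b_j\rangle}{\sqrt d},\qquad Q_j^d=\frac{\|b_0-b_j\|^2}d.$$
The central limit theorem and the law of large numbers give joint convergence in law of $(H_j^d,Q_j^d)_j$ to $(H_j,2)_j$.

For $\lambda r_j<1$, put $v=\lambda r_j/(1-\lambda r_j)$. The point $(a_0-\lambda a_j)/(1-\lambda)$ has Gaussian part $b_0+v(b_0-b_j)$. In the scaled design, its scale is $s'=s_0/((1+v)(1-\lambda))$.

In that design $\nu(s,sb)=\rho(\log s)s^{-d-1}\phi_d(b)$, where $\phi_d$ is the standard normal density. Direct substitution in either design gives
$$\Lambda_j(\lambda)=\chi\,\exp\Big\{d\big(\log(1+v)-v\big)+v\sqrt d\,H_j^d-\tfrac12v^2d\,Q_j^d\Big\}. \tag{9}$$
Here $\chi=1$ in the Gaussian design, and $\chi=(1+v)\rho(\log s')/\rho(\log s_0)$ in the scaled design. If $\lambda r_j\ge1$, then $\Lambda_j(\lambda)=0$.

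The measures thus depend on the $b_i$ only through $(H_j^d,Q_j^d)_j$. By Skorokhod's representation theorem, we may assume that this vector converges almost surely, independently of the scales. Fix an outcome for which it converges and $\rho(\log s_0)>0$.

Set $t=r_j\lambda\sqrt d$. For fixed $t$, (9) tends to $e^{tH_j-3t^2/2}$. For large $d$, we have $Q_j^d\ge1$ and $H_j^d$ is bounded. Also $\log(1+v)\le v$, $1+v\le e^{v\sqrt d}$ and $v\sqrt d\ge t$. Hence, with constants depending on the outcome,
$$\Lambda_j(\lambda)\le C_1e^{C_2v\sqrt d-v^2d/2}\le C_3e^{-v^2d/4}\le C_3e^{-t^2/4}.$$
This makes $\mu_j^d((\varepsilon,1))$ exponentially small in $d$.

On $\lambda\le1/2$, we have $(1-\lambda)^{\alpha-1}\le2$ and $d^{\alpha/2}\lambda^{\alpha-1}d\lambda=r_j^{-\alpha}t^{\alpha-1}dt$. Dominated convergence gives
$$M_j^d\to r_j^{-\alpha}F(H_j)=s_0^\alpha W_j,\qquad\mu_j^d((0,c/\sqrt d])\to r_j^{-\alpha}\int_0^{cr_j}t^{\alpha-1}e^{tH_j-3t^2/2}\,dt>0.\qquad∎$$

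**Proof of Lemma 2.** For distinct support indices $i,j$, consider $\|a_0-a_i\|^2-\|a_0-a_j\|^2$. In the Gaussian design, this difference divided by $\sqrt d$ has a nondegenerate normal limit. In the scaled design, divided by $d$, it converges to $s_i^2-s_j^2\ne0$.

So for some $c'>0$ and all large $d$, all these differences have absolute value at least $c'\sqrt d$ with probability at least $1-\varepsilon/2$. Including the relevant features changes them by $O_P(1)$.

The function $x\mapsto\|x-x_i\|^2-\|x-x_{j^*}\|^2$ is affine, with gradient $2(x_{j^*}-x_i)$. For $\lambda\le1/2$, replacing $x_0$ by $(x_0-\lambda x_{j^*})/(1-\lambda)$ changes its value by at most
$$4\lambda\max_{l,l'}\|x_l-x_{l'}\|^2=\lambda\,O_P(d).$$
For small enough $c$ and large $d$, the two changes total less than $c'\sqrt d$, for all $\lambda\le c/\sqrt d$, with probability at least $1-\varepsilon/2$. ∎

**Proof of Lemma 3.** Fix $t>0$. For $\theta$ near zero,
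$$\mathbb E\exp\Big(-\sum_j(t+\theta\delta_j)w_jZ_j\Big)=e^{-\Phi(\theta)},\qquad\Phi(\theta)=\sum_jw_j^\tau(t+\theta\delta_j)^\tau.$$
Differentiate twice at $\theta=0$ and discard the nonnegative term $\Phi'(0)^2e^{-\Phi(0)}$. With $A=\sum_jw_j^\tau$, we get
$$\mathbb E\Big[\Big(\sum_jw_jZ_j\delta_j\Big)^2e^{-t\sum_jw_jZ_j}\Big]\ge\tau(1-\tau)\,t^{\tau-2}e^{-At^\tau}\sum_jw_j^\tau\delta_j^2.$$
Multiply by $t$ and integrate over $t>0$. The identities $\int_0^\infty te^{-tx}\,dt=x^{-2}$ and $\int_0^\infty\tau t^{\tau-1}e^{-At^\tau}\,dt=1/A$ give the claim. ∎
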